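# On the metric entropy of nearly optimal k-centres

Claude

*Autonomous unpublished manuscript*

## 1. PRELIMINARIES

### 1.1. Introduction

A probability measure $P$ on a Banach space $E$ can be summarized by a set $A$ of at most $k$ points. Given a discrepancy function $\phi$, the error of this summary is

$$W(A,P):=\int\min_{a\in A}\phi(\|x-a\|)\,P(dx).\tag{1}$$

The minimizers of (1) are the *k-centres* of $P$. For $\phi(t)=t^2$ they are the $k$-means.

Lember [11, Theorem 2.1] gave conditions under which every minimizing sequence for (1) has a subsequence converging to a $k$-centre in the Hausdorff metric. The balls of $E$ must be sequentially compact in a topology $\tau$. In addition, either $\phi$ vanishes only at $0$ and the $k$-centres lie in the support of $P$, or $\phi$ is strictly increasing and $E$ has the $\tau$-Kadec–Klee property. We are concerned with the second, geometric, alternative. Related compactness theorems were obtained by Grelier and San Martín [6] for simple functions in Bochner spaces, and by Jaffe [9] for $k=1$ in metric spaces.

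These theorems do not say how many essentially different $k$-centres there can be. The estimates known to us concern $k$-means in Hilbert space. There, the sampling argument of Inaba, Katoh and Imai [7] leads, for bounded $P$, to a cover of the $k$-centres by $\exp(Cr^{-2})$ balls of radius $r$. Levrard [12, Proposition 2.2] proved that there are finitely many $k$-centres if $P$ is bounded and satisfies a margin condition.

We strengthen the geometric part of Lember's theorem in three steps (Theorem 2.1).

1. Under his assumptions, compactness extends from minimizing sequences to all asymptotically stationary sequences whose loss stays a fixed amount below the optimal loss for $k-1$ points.

2. Under a uniform form **U** of the Kadec–Klee property, which holds in every uniformly convex space, the compactness is distribution-free. For each $r$, the number of $r$-separated, sufficiently nearly optimal sets has a bound depending on $P$ only through a tail bound and the gain from the $k$-th point. If convex constraints on the centres are admitted, **U** is also necessary.

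3. Suppose the norm has modulus of convexity of power type $q$ and modulus of smoothness of power type $s$, that $\phi$ is regular (for instance $\phi(t)=t^p$, $s\le p\le q$), and that $P$ is bounded with at least $k$ points in its support. Then the logarithm of that number is $O(r^{-q(q-s)/s})$ if $s<q$, and $O(\log(1/r))$ if $s=q=2$.

In particular, the $k$-means of any such measure on a Hilbert space form a set of finite box dimension, with no margin condition. The exponent $q(q-s)/s$ is best possible for every pair $s<q$, already for $k=2$. It is also attained in every $L_p[0,1]$, $1<p<\infty$, $p\ne2$, with $\phi(t)=t^p$ (Theorem 2.2).

The rest of Section 1 contains the definitions. In Subsection 2.1 we reduce the problem to single points. Subsections 2.2–2.4 treat the three steps in turn; the main tool is a finite substitute for weak compactness (Lemma 2.2). The main theorem is stated in Subsection 2.5, and its sharpness is proved in Subsection 2.6. Section 3 gives an application to empirical $k$-centres.

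### 1.2. The Loss Function

Throughout, $E\neq\{0\}$ is a separable real Banach space and $B_R:=\{x:\|x\|\le R\}$. The function $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $\phi(0)=0$. We write $\ell(z):=\phi(\|z\|)$.

An *envelope* is a probability measure $\nu$ on $[0,\infty)$ with $\int\phi(t+c)\,\nu(dt)<\infty$ for all $c\ge0$. Let $\mathcal P(\nu)$ be the class of Borel probability measures on $E$ such that $P(\|x\|>t)\le\nu((t,\infty))$ for all $t$. For such $P$ and nondecreasing $u\ge0$ we have $\int u(\|x\|)\,dP\le\int u\,d\nu$. Every $P$ considered below belongs to some $\mathcal P(\nu)$. This is the integrability assumption of [11].

Let $\mathcal E_k$ be the family of nonempty subsets of $E$ with at most $k$ points. It is complete in the Hausdorff metric, and convergence in this metric is called *strong*. Put

$$W_k(P):=\inf_{A\in\mathcal E_k}W(A,P),\qquad W_0(P):=\infty,\qquad \delta_k(P):=W_{k-1}(P)-W_k(P).$$

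If the support of $P$ has at least $k$ points, then $\delta_k(P)>0$ [11, Subsection 1.3]. The *$\epsilon$-optimal k-centres* form the set

$$\mathcal U_k^\epsilon(P):=\{A\in\mathcal E_k:W(A,P)\le W_k(P)+\epsilon\},\qquad \mathcal U_k(P):=\mathcal U_k^0(P).$$

A subset of a metric space is *r-separated* if its distinct points are at distance at least $r$. We denote by $N(\mathcal A,r)$ the supremum of the cardinalities of the $r$-separated subsets of $\mathcal A$.

### 1.3. Stationary Sets

For $a=(a_1,\dots,a_k)\in E^k$ and a Borel map $g:E\to\{1,\dots,k\}$, let

$$V(a,g):=\int\ell(a_{g(x)}-x)\,P(dx).$$

We write $W(a,P)$ for the loss of $\{a_1,\dots,a_k\}$. Always $V(a,g)\ge W(a,P)$. Equality holds if $g$ is a *Voronoi labelling* of $a$, that is, if $a_{g(x)}$ is nearest to $x$ for every $x$.

DEFINITION 1.1. A set $A\in\mathcal E_k$ is *$\epsilon$-stationary* if it can be listed as a tuple $a$ with a Voronoi labelling $g$ such that $V(a,g)\le V(b,g)+\epsilon$ for all $b\in E^k$. We denote by $\mathcal S_k^{\epsilon,\delta}(P)$ the family of $\epsilon$-stationary sets $A$ with $W(A,P)\le W_{k-1}(P)-\delta$.

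For $\delta>0$ these sets have exactly $k$ points. Since $V(b,g)\ge W_k(P)$,

$$\mathcal U_k^\epsilon(P)\subset\mathcal S_k^{\epsilon,\delta}(P)\qquad\text{if }\delta_k(P)\ge2\delta\text{ and }\epsilon\le\delta.\tag{2}$$

### 1.4. Conditions on the Space

The first condition is Lember's.

**K.** There is a Hausdorff vector topology $\tau$ on $E$ in which closed balls are sequentially compact, and such that $y_n\xrightarrow{\tau}y$ and $\|y_n\|\to\|y\|$ imply $\|y_n-y\|\to0$.

Under **K** the norm is sequentially $\tau$-lower semicontinuous. It follows that a normed space with **K** is complete, so nothing is lost by considering Banach spaces.

**U.** For every $r>0$ there are $\eta>0$ and $m\ge1$ such that $N(\{y\in B_1:f(y)\ge1-\eta\},r)\le m$ for every $f\in E^*$ of norm one.

Uniformly convex spaces satisfy **U** with $m=1$, and all finite-dimensional spaces satisfy **U**. If $\eta$ and $m$ are allowed to depend on $f$, one obtains the reflexive Kadec–Klee spaces (see [13]).

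The last condition has parameters $1\le s\le2\le q<\infty$ and involves $\phi$ as well.

**R(s,q).**

(a) For some $\kappa>0$ and all $x,y\in E$,

$$\Big\|\frac{x+y}2\Big\|^q+\kappa\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2.\tag{3}$$

(b) $\phi$ is continuously differentiable on $[0,\infty)$. On each bounded interval there are $c,C>0$ such that $\phi'(t)\ge ct^{q-1}$ and $\phi'(t)+Ct$ is nondecreasing.

(c) If $s>1$, then $\|z+h\|+\|z-h\|\le2+C\|h\|^s$ for some $C$, all $h$ and all unit vectors $z$. Also $\phi'(0)=0$, and $\phi'$ is Hölder of order $s-1$ on bounded intervals.

Part (a) is equivalent to a modulus of convexity of power type $q$ [1]. The first inequality in (c) says that the modulus of smoothness has power type $s$. For $s=1$ part (c) is void. The space $L_p$, $1<p<\infty$, has $s=\min(p,2)$ and $q=\max(p,2)$. The requirements on $\phi$ hold for $t^p$ with $s\le p\le q$, for Huber's function, and for the nonconvex functions $\log(1+t^2)$ and $1-e^{-t^2}$.

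For $\pi\le1/2$ we have $\pi x+(1-\pi)y=2\pi\frac{x+y}2+(1-2\pi)y$. By convexity and symmetry, (3) therefore gives, for all $\pi\in[0,1]$,

$$\|\pi x+(1-\pi)y\|^q+2\kappa\pi(1-\pi)\|x-y\|^q\le\pi\|x\|^q+(1-\pi)\|y\|^q.\tag{4}$$

## 2. MINIMIZING AND STATIONARY SEQUENCES

### 2.1. General Properties

We begin with a uniform version of [11, Lemma 2.1 and Corollary 2.1].

LEMMA 2.1. *Given $\nu$, $k$ and $\delta>0$, there are $\epsilon_0>0$, $R\ge1$ and $\alpha>0$ with the following property. If $P\in\mathcal P(\nu)$, $\epsilon\le\epsilon_0$ and $A\in\mathcal S_k^{\epsilon,\delta}(P)$, then $A\subset B_R$, and $P(g=i)\ge\alpha$ for every Voronoi labelling $g$ of $A$ and every $i$.*

*Proof.* The number $w:=\int\phi(t+1)\,\nu(dt)$ is smaller than $\sup\phi$. Choose $\epsilon_0$ with $w+\epsilon_0<\sup\phi$. Comparison with the tuple $(x_0,\dots,x_0)$, for any $x_0\in B_1$, gives $W(A,P)\le w+\epsilon_0$.

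A set missing $B_\rho$ has loss at least $\phi(\rho/2)\nu([0,\rho/2])$, which tends to $\sup\phi$ as $\rho\to\infty$. Hence $A$ meets $B_\rho$ for some $\rho$ depending only on $\nu$ and $\phi$. This settles the case $k=1$.

Let $k\ge2$. Deleting a point $a_i$ from $A$ raises the loss by at least $\delta$. If $\|a_i\|>R>\rho$, then $\|x\|>(R-\rho)/2$ on $\{g=i\}$, so

$$\delta\le\int_{t>(R-\rho)/2}\phi(t+\rho)\,\nu(dt).$$

This fails for large $R$. For such $R$ we have $A\subset B_R$ and, for every $T$,

$$\delta\le\int_{g=i}\phi(\|x\|+R)\,dP\le\phi(T+R)P(g=i)+\int_{t>T}\phi(t+R)\,\nu(dt).$$

Choose $T$ so that the last integral is at most $\delta/2$. ∎

Let $\mathcal M(P,R,\alpha,\epsilon)$ be the set of $b\in B_R$ for which there is a Borel weight $w_b:E\to[0,1]$ with

$$\int w_b\,dP\ge\alpha,\qquad\int w_b(x)\big[\ell(b-x)-\ell(a-x)\big]P(dx)\le\epsilon\quad\text{for all }a\in E.\tag{5}$$

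In the situation of Lemma 2.1, every point of $A$ belongs to this set, with the indicator of its cell as weight. Code each point of $A$ by a nearest point of a maximal $r/2$-separated subset of $\mathcal M(P,R,\alpha,\epsilon)$. Two sets with the same code are at Hausdorff distance less than $r$. Thus

$$N(\mathcal S_k^{\epsilon,\delta}(P),r)\le N(\mathcal M(P,R,\alpha,\epsilon),r/2)^k.\tag{6}$$

### 2.2. A Single Measure

PROPOSITION 2.1. *Assume **K**. For every $P$ and all $R,\alpha,r>0$ there is $\epsilon>0$ with $N(\mathcal M(P,R,\alpha,\epsilon),r)<\infty$.*

*Proof.* Suppose not. An open ball of radius $r/2$ contains at most one point of an $r$-separated set. We can therefore choose inductively an $r/2$-separated sequence $b_n\in\mathcal M(P,R,\alpha,1/n)$. Passing to a subsequence, assume $b_n\xrightarrow{\tau}b$.

For every $x$ we have $\liminf_n\|b_n-x\|\ge\|b-x\|$. Equality would give a norm convergent subsequence by **K**, so the inequality is strict. Hence the functions

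$$v_n(x):=\inf_{j\ge n}\ell(b_j-x)-\ell(b-x)$$

increase to a strictly positive limit. Consequently there is $\eta>0$ with $P(v_n\le\eta)\le\alpha/2$ for large $n$. Also $\int v_n^-\,dP\to0$ by dominated convergence. For large $n$, (5) gives

$$\frac1n\ge\int w_{b_n}v_n\,dP\ge\frac{\eta\alpha}2-\int v_n^-\,dP,$$

a contradiction. ∎

### 2.3. Distribution-Free Compactness

To make the last argument uniform in $P$, we replace the $\tau$-convergent subsequence by a large subset of a finite set, and its limit by a mean. The arithmetic mean of a finite set $G$ is denoted by $\bar G$.

The next proof combines two familiar ideas. One is the growth of $\|\cdot\|^q$ along martingales in uniformly convex spaces [15]. The other is conditioning until little correlation remains, as in [17].

LEMMA 2.2. *Let $X$ be a normed space satisfying (3), let $F$ be a nonempty finite subset of a ball of radius $\rho$, and let $t>0$. There is a nonempty $G\subset F$ with $\log|G|\ge\log|F|-\rho^q/(2\kappa t^q)$ such that*

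$$\|\bar H-\bar G\|\le t\Big(\log\frac{e|G|}{|H|}\Big)^{1/q}\quad\text{for all nonempty }H\subset G.\tag{7}$$

*Moreover, for $f\in X^*$ with $\|f\|\le1$ and $u>0$,*

$$|\{b\in G:f(b-\bar G)\ge ut\}|\le e^{1-u^q}|G|.\tag{8}$$

*Proof.* Let $a$ be the centre of the ball, and put $\psi(y):=\|y-a\|^q/(2\kappa t^q)$. Choose a nonempty $G\subset F$ maximizing $\log|G|+\psi(\bar G)$. Comparison with $F$ gives the bound on $|G|$.

Let $H$ be a nonempty proper subset of $G$, let $H':=G\setminus H$, and put $\pi:=|H|/|G|$. By (4) and maximality,

$$\begin{aligned}\pi(1-\pi)\frac{\|\bar H-\bar H'\|^q}{t^q}&\le\pi\psi(\bar H)+(1-\pi)\psi(\bar H')-\psi(\bar G)\\&\le\pi\log\frac1\pi+(1-\pi)\log\frac1{1-\pi}\le\pi\log\frac e\pi.\end{aligned}$$

Since $\bar H-\bar G=(1-\pi)(\bar H-\bar H')$, this proves (7). For (8), apply (7) to the set on its left side. ∎

We use two classical results. If $E$ is not super-reflexive, then for every $\theta\in(0,1)$ and every $n$ there are $x_1,\dots,x_n\in B_1$ and functionals $f_1,\dots,f_n$ of norm at most one such that $f_i(x_j)=\theta$ for $i\le j$ and $f_i(x_j)=0$ for $i>j$ [10]. These points are $\theta$-separated and lie in $\{f_1/\|f_1\|\ge\theta\}$. Hence **U** implies super-reflexivity. A super-reflexive space has an equivalent norm satisfying (3) for some $q\ge2$ [15].

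LEMMA 2.3. *Assume **U**, and let $R,r>0$. There is $\eta>0$ such that for every $\beta\in(0,\eta]$ there is $N_0$ with the following property. Every finite $r$-separated $F\subset B_R$ with $|F|\ge N_0$ has a nonempty subset $G$ such that*

*i) for each $x\in E$, at most $\beta|G|$ points $b\in G$ satisfy $\|b-x\|<\|\bar G-x\|-\beta$;*

*ii) for each $x\in B_R$, at most $2\beta|G|$ points $b\in G$ satisfy $\|b-x\|<\|\bar G-x\|+\eta$.*

*Proof.* Let $\eta_1$ and $m$ be given by **U** for $r/(2R+1)$, and put $\eta:=\min(1,r/4,r\eta_1/8)$. Apply Lemma 2.2 in the equivalent norm, with $t$ small. We obtain $G$ with $|G|\ge c|F|$ such that, for each $f$ of norm one, at most $\beta|G|$ points satisfy $f(b-\bar G)\le-\beta$. Here $c>0$ depends only on $E$, $R$ and $\beta$.

Fix $x$, put $d:=\|\bar G-x\|$, and choose $f$ of norm one with $f(\bar G-x)=d$. All but at most $\beta|G|$ points satisfy $f(b-x)>d-\beta$. This proves i).

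Now let $x\in B_R$. We claim that at most $m$ points of $G$ satisfy both $f(b-x)>d-\eta$ and $\|b-x\|<d+\eta$. If $d<r/4$, they lie in an open ball of radius $r/2$, so there is at most one. Otherwise the vectors $(b-x)/(d+\eta)$ lie in $B_1$ and are $r/(2R+1)$-separated, and on them

$$f\ge\frac{d-\eta}{d+\eta}\ge1-\frac{8\eta}r\ge1-\eta_1.$$

The claim follows from **U**. Taking $N_0\ge m/(c\beta)$ gives ii). ∎

PROPOSITION 2.2. *Assume **U**. For every envelope $\nu$ and all $R,\alpha,r>0$ there are $\epsilon>0$ and $N_0$ such that $N(\mathcal M(P,R,\alpha,\epsilon),r)\le N_0$ for all $P\in\mathcal P(\nu)$.*

*Proof.* Enlarging $R$, assume $\nu((R,\infty))\le\alpha/2$. Take $\eta$ from Lemma 2.3 and put

$$\omega:=\min_{0\le d\le2R}[\phi(d+\eta)-\phi(d)]>0,$$

$$\Omega_\beta(t):=\max_{0\le d\le t+R}[\phi(d)-\phi((d-\beta)^+)]+\beta\phi(t+R).$$

For $\beta\le1$ the function $\Omega_\beta$ is nondecreasing and at most $2\phi(t+R)$. It tends to zero pointwise as $\beta\to0$. Fix $\beta\le\min(\eta,\alpha/8)$ with $\int\Omega_\beta\,d\nu\le\omega\alpha/8$. Take the corresponding $N_0$, and let $0<\epsilon<\omega\alpha/8$.

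Suppose that $\mathcal M(P,R,\alpha,\epsilon)$ contains an $r$-separated set of $N_0$ points. Let $G$ be the subset given by Lemma 2.3, and put $u_b(x):=\ell(b-x)-\ell(\bar G-x)$. Since $\int_{B_R}w_b\,dP\ge\alpha/2$, property ii) gives

$$\frac1{|G|}\sum_{b\in G}\int w_bu_b^+\,dP\ge\omega\Big(\frac\alpha2-2\beta\Big)\ge\frac{\omega\alpha}4.$$

By i), the average of $u_b^-(x)$ over $G$ is at most $\Omega_\beta(\|x\|)$ for every $x$. Therefore $\int w_bu_b\,dP\ge\omega\alpha/8>\epsilon$ for some $b\in G$. This contradicts (5) with $a=\bar G$. ∎

### 2.4. Entropy Estimates

In this subsection we assume **R(s,q)**. The letters $c,C$ denote positive constants that may change from line to line.

LEMMA 2.4. *For every $T$ there are $c_1,C>0$ with the following properties. If $z,z+h\in B_T$, $\|f\|=1$ and $f(z)=\|z\|$, then*

$$\ell(z+h)\ge\ell(z)+\phi'(\|z\|)f(h)+c_1\|h\|^q-Cf(h)^2.\tag{9}$$

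*If $z\pm h\in B_T$, then*

$$\ell(z+h)+\ell(z-h)\le2\ell(z)+C\|h\|^s.\tag{10}$$

*Proof.* Put $t:=\|z\|$, $u:=f(h)$ and $w:=\|z+h\|\ge|t+u|$. We have

$$\|z+h/2\|^q\ge|t+u/2|^q\ge t^q+qt^{q-1}u/2.$$

By (3) and Taylor's formula for $|\cdot|^q$,

$$w^q\ge t^q+qt^{q-1}u+2\kappa\|h\|^q\ge|t+u|^q-Cu^2+2\kappa\|h\|^q.$$

Condition (b) gives

$$\phi(w)-\phi(|t+u|)\ge c(w^q-|t+u|^q),$$

$$\phi(|t+u|)\ge\phi(t)+\phi'(t)(|t+u|-t)-C(|t+u|-t)^2\ge\phi(t)+\phi'(t)u-Cu^2.$$

Together these prove (9).

For $s=1$, (10) holds because $\phi$ is Lipschitz on $[0,T]$. For $s>1$, condition (c) gives

$$\ell(z+h)+\ell(z-h)-2\ell(z)\le\phi'(t)(\|z+h\|+\|z-h\|-2t)+C\|h\|^s.$$

The first term on the right vanishes if $t=0$. Otherwise it is at most $Ct^{s-1}\cdot t^{1-s}\|h\|^s$. ∎

For the rest of the subsection, let $P(B_1)=1$ and $\delta_k(P)\ge2\delta$. Take $\epsilon_0,R,\alpha$ from Lemma 2.1, with $\nu$ the unit mass at $1$, and take $c_1$ from Lemma 2.4 with $T=2R+1$. All constants depend only on $E,\phi,s,q,k,\delta$.

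For smooth norms and $\phi(t)=t^p$, $p>1$, the cell boundaries of an exact $k$-centre have measure zero; see [5, Theorem 4.2] and [6, Proposition 4.4]. We need a quantitative form of this fact.

LEMMA 2.5. *Let $a\in B_R^k$ satisfy $W(a,P)\le W_k(P)+\Delta$. Let $g$ be a Voronoi labelling of $a$, and put $\Gamma_i(x):=\ell(a_i-x)-\ell(a_{g(x)}-x)$. Then, for all $i$ and $\lambda>0$,*

$$P(g\ne i,\ \Gamma_i\le\lambda)\le C(\Delta/\lambda+\lambda^{s-1}).$$

*Proof.* If $\Delta>\delta$, or if $\lambda$ exceeds a fixed positive constant, then $\Delta/\lambda+\lambda^{s-1}$ is bounded below. We may therefore assume that $\Delta\le\delta$ and that $\lambda$ is small.

Fix $j\ne i$, and put $v:=a_j-a_i$ and $S:=\{x\in B_1:g(x)=j,\ \Gamma_i(x)\le\lambda\}$. Deleting $a_i$ raises the loss by at least $\delta$ and by at most $C\|v\|$. Hence $\|v\|\ge c$.

On $S$ we have $\|a_j-x\|\le\|a_i-x\|$. For $0\le\sigma\le1/2$, (4) gives

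$$\|a_i+\sigma v-x\|^q\le\|a_i-x\|^q-\kappa\sigma\|v\|^q.$$

By (b), $\ell(a_i+\sigma v-x)\le\ell(a_i-x)-c_2\sigma$ for a constant $c_2>0$. Take $\sigma:=2\lambda/c_2$, which is at most $1/2$ for small $\lambda$. Then $\ell(a_i+\sigma v-x)\le\ell(a_j-x)-\lambda$ on $S$.

Let $a^\pm$ be obtained from $a$ by replacing $a_i$ with $a_i\pm\sigma v$. Relabelling $S$ by $i$ shows that $W(a^+,P)\le V(a^+,g)-\lambda P(S)$. By (10),

$$2W_k(P)\le V(a^+,g)+V(a^-,g)-\lambda P(S)\le2W_k(P)+2\Delta+C\lambda^s-\lambda P(S).$$

Solve for $P(S)$ and sum over $j$. ∎

Give $E^k$ the norm $\|a\|:=(\sum_i\|a_i\|^q)^{1/q}$, which satisfies (3). Let $\epsilon\le\min(\epsilon_0,\delta)$. List each element of $\mathcal U_k^\epsilon(P)$ as a tuple $b$, and fix a Voronoi labelling $g_b$. By (2) and Lemma 2.1, $b\in B_R^k$ and $P(g_b=i)\ge\alpha$ for all $i$. For $a\in B_R^k$ define

$$D(a,b):=V(a,g_b)-W_k(P)+\alpha c_1\|b-a\|^q.$$

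Then $\alpha c_1\|b-a\|^q\le D(a,b)\le\Delta_0$, where $\Delta_0:=\phi(R+1)+\alpha c_1k(2R)^q$.

LEMMA 2.6. *Let $0<8\epsilon\le\Delta\le\Delta_0$. Let $F$ be a nonempty finite set of these tuples, and let $a\in B_R^k$ satisfy $D(a,b)\le\Delta$ for all $b\in F$. Then there are $a'\in B_R^k$ and a nonempty $F'\subset F$ such that $D(a',b)\le\Delta/2$ for all $b\in F'$, and*

$$\log|F'|\ge\log|F|-C\Delta^{1-q/s}.$$

*Proof.* Put $\lambda:=\Delta^{1/s}$ and $t:=\theta\lambda$, where $\theta\in(0,1]$ will be fixed at the end. Until then, constants do not depend on $\theta$. Lemma 2.2, with $\rho^q=\Delta/(\alpha c_1)$, gives $G\subset F$ with

$$\log|G|\ge\log|F|-C\theta^{-q}\Delta^{1-q/s}.$$

Put $a':=\bar G$, and write $\operatorname{Av}$ for the average over $b\in G$. Let $g$ and $\Gamma_i$ be associated with $a$ as in Lemma 2.5. That lemma applies, since $W(a,P)\le V(a,g_b)\le W_k(P)+\Delta$.

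Fix $x\in B_1$. Let $H_i:=\{b\in G:g_b(x)=i\}$ and $\pi_i=\pi_i(x):=|H_i|/|G|$. Put $y_i:=\pi_i(\bar H_i-a')\in E^k$, with $y_i:=0$ if $H_i$ is empty. By (7), $\|y_i\|\le t\pi_i\log(e/\pi_i)$. Since $\sum_iy_i=0$, the term with $i=g(x)$ is controlled by the others. Thus

$$\sum_i\|y_i\|\le2tI(x),\qquad I(x):=\sum_{i\ne g(x)}\pi_i\log\frac e{\pi_i}.$$

Choose $f_i$ of norm one with $f_i(a_i'-x)=\|a_i'-x\|$. By (8), $\operatorname{Av}f_i(b_i-a_i')^2\le Ct^2$. For $b\in H_i$ apply (9) with $z=a_i'-x$ and $h=b_i-a_i'$. In the average over $G$, the linear terms coming from $H_i$ contribute at most $C\|y_i\|$ in absolute value. Therefore

$$\operatorname{Av}\Big[\ell(a'_{g_b(x)}-x)-\ell(b_{g_b(x)}-x)+c_1\|b_{g_b(x)}-a'_{g_b(x)}\|^q\Big]\le CtI(x)+Ct^2.$$

Both sides are Borel functions of $x$. Integrating, and using $V(b,g_b)\le W_k(P)+\epsilon$ and $P(g_b=i)\ge\alpha$, we obtain

$$\operatorname{Av}D(a',b)\le\epsilon+Ct\int I\,dP+Ct^2.\tag{11}$$

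To estimate the integral, use the elementary inequality $\pi\log(e/\pi)\le\pi u+e^{-u}$ with $u=\Gamma_i/\lambda$:

$$\int I\,dP\le\frac1\lambda\int\sum_i\pi_i\Gamma_i\,dP+\sum_i\int_{g\ne i}e^{-\Gamma_i/\lambda}\,dP.$$

The first integral on the right equals $\operatorname{Av}V(a,g_b)-W(a,P)$, which is at most $\Delta$. Since $\lambda^{s-1}=\Delta/\lambda$, Lemma 2.5 gives $P(g\ne i,\Gamma_i\le n\lambda)\le Cn\Delta/\lambda$ for $n\ge1$. The second sum is therefore at most $C\sum_{n\ge1}ne^{1-n}\Delta/\lambda$. Hence $\int I\,dP\le C\Delta/\lambda$.

Also $t^2=\theta^2\Delta^{2/s}\le C\theta\Delta$, because $s\le2$ and $\Delta\le\Delta_0$. Now (11) gives

$$\operatorname{Av}D(a',b)\le\Delta/8+C\theta\Delta.$$

Fix $\theta$ so that the right side is at most $\Delta/4$. Since $D\ge0$, at least half of the elements of $G$ satisfy $D(a',b)\le\Delta/2$. They form $F'$. The extra term $\log2$ is absorbed in $C\Delta^{1-q/s}$, as $\Delta^{1-q/s}\ge\Delta_0^{1-q/s}$. ∎

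### 2.5. The Main Theorem

THEOREM 2.1. *Let $E$ be a separable Banach space, and let $\phi$ be continuous and strictly increasing with $\phi(0)=0$. Fix $k\ge1$ and $\delta>0$.*

*1) Assume **K**. For every envelope $\nu$, every $P\in\mathcal P(\nu)$ and every $r>0$ there is $\epsilon>0$ with $N(\mathcal S_k^{\epsilon,\delta}(P),r)<\infty$. Every sequence $A_n\in\mathcal S_k^{\epsilon_n,\delta}(P)$ with $\epsilon_n\to0$ has a strongly convergent subsequence.*

*2) Assume **U**. For every envelope $\nu$ and every $r>0$ there are $\epsilon>0$ and $N_0<\infty$ such that*

$$N(\mathcal S_k^{\epsilon,\delta}(P),r)\le N_0\quad\text{for all }P\in\mathcal P(\nu).$$

*The same bound holds for $\mathcal U_k^\epsilon(P)$ if, in addition, $\delta_k(P)\ge2\delta$.*

*3) Assume **R(s,q)**. There are $c,C>0$ such that, for every $P$ with $P(B_1)=1$ and $\delta_k(P)\ge2\delta$, and every $r\in(0,1/2]$,*

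$$\log N\big(\mathcal U_k^{cr^q}(P),r\big)\le\begin{cases}Cr^{-q(q-s)/s},&s<q,\\ C\log(1/r),&s=q=2.\end{cases}\tag{12}$$

*Proof.* The bounds in 1) and 2) follow from Lemma 2.1, (6), and Propositions 2.1 and 2.2. In 2) we take $\epsilon\le\delta$, so that (2) applies. The bound in 1) makes $\{A_n\}$ totally bounded in the complete space $\mathcal E_k$.

For 3), put $\Delta_*:=\alpha c_1(r/2)^q\le\Delta_0$. Choose $c$ so that $\epsilon:=cr^q\le\min(\epsilon_0,\delta,\Delta_*/8)$ for all $r\le1/2$. Let $F$ list a nonempty finite $r$-separated subset of $\mathcal U_k^\epsilon(P)$.

Starting from any $a\in B_R^k$, apply Lemma 2.6 successively with $\Delta=2^{-j}\Delta_0$, $j=0,1,\dots$, as long as $\Delta\ge\Delta_*$. The surviving tuples are at distance less than $r/2$ from a single tuple. The norm of $E^k$ dominates the Hausdorff distance, so only one tuple survives. Thus

$$\log|F|\le C\sum_{j\ge0:\ 2^{-j}\Delta_0\ge\Delta_*}(2^{-j}\Delta_0)^{1-q/s}.$$

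If $s<q$, the sum is geometric and is at most $C\Delta_*^{1-q/s}$. If $s=q=2$, it has at most $C\log(1/r)$ terms, each equal to one. ∎

Part 1) contains the geometric case of [11, Theorem 2.1]. Indeed, let $\delta_k(P)>0$. By (2), part 1) applies to a tail of every minimizing sequence, and the limits are $k$-centres by continuity of $W(\cdot,P)$.

COROLLARY 2.1. *Assume **R(2,2)**; for example, let $E$ be a Hilbert space and $\phi(t)=t^2$. If the support of $P$ is bounded and has at least $k$ points, then $\mathcal U_k(P)$ has finite upper box dimension.*

*Proof.* Rescale $P$ to the unit ball, rescaling the argument of $\phi$ accordingly. This preserves **R(2,2)**. By (12), $N(\mathcal U_k(P),r)\le r^{-C}$ for small $r$. ∎

*Remark 2.1.* In Lloyd's algorithm, $a^{n+1}$ minimizes $V(\cdot,g^n)$, where $g^n$ is a Voronoi labelling of $a^n$. Then $a^n$ is $\epsilon_n$-stationary with $\epsilon_n=W(a^n,P)-W(a^{n+1},P)\to0$. Under **K**, the iterates are therefore relatively compact once their loss falls below $W_{k-1}(P)$. In Euclidean space this threshold was used by Pagès and Yu [14]. It cannot be raised. If $P$ is bounded, $k\ge2$, $A$ is a $(k-1)$-centre and $\|x_n\|\to\infty$, then $A\cup\{x_n\}$ is eventually $0$-stationary with loss $W_{k-1}(P)$.

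### 2.6. Sharpness

We first examine the role of **U**.

EXAMPLE 2.1. Condition **K** does not suffice for 2). The $\ell_2$-sum of the spaces $\ell_\infty^n$ is reflexive and has the Kadec–Klee property. Let $k=1$ and $\phi(t)=t^2$. Let $P$ be uniform on $\pm e$, where $e$ is the first unit vector of the $n$-th summand. Then $W_1(P)=1$, and the $2^{n-1}$ vectors $(0,\pm1,\dots,\pm1)$ of that summand are $2$-separated $1$-centres.

For a closed convex set $K$ meeting $B_1$, the *problem restricted to $K$* is obtained by requiring all centres and competitors in Subsections 1.2 and 1.3 to lie in $K$.

PROPOSITION 2.3. *Condition **U** holds if and only if the conclusion of Theorem 2.1, 2) holds for all $k$, $\delta$ and all restricted problems, with $\epsilon$ and $N_0$ independent of $K$.*

*Proof.* The only competitors used in Lemma 2.1 and Proposition 2.2 are subsets of $A$, a point $x_0\in B_1$, and a mean $\bar G$. We can choose $x_0\in K$, and $\bar G\in K$ by convexity. Hence those proofs apply with the same constants.

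Conversely, take $k=1$ and let $P$ be the unit mass at $0$. Given $r$, take $\epsilon$ and $N_0$ from the assumed conclusion. Choose $\eta\in(0,1)$ with $\phi(1)-\phi(1-\eta)\le\epsilon$. If $\|f\|=1$ and $K=\{f\ge1-\eta\}$, then every point of $K\cap B_1$ is $\epsilon$-optimal. This gives **U** with $m=N_0$. ∎

We turn to (12). The tolerance $cr^q$ has the right order. In $L_q[0,1]$, with $\phi(t)=t^q$ and $P$ the unit mass at $0$, the $r^q$-optimal $1$-centres fill $B_r$, which contains an infinite $r$-separated set. The logarithm is also needed: for the uniform distribution on a Euclidean circle, the rotations of a $2$-centre give $N(\mathcal U_2(P),r)\ge c/r$. The next theorem shows that the exponent is attained by exact $2$-centres.

THEOREM 2.2. *Consider either of the following cases.*

*a) $E=L_p[0,1]$ and $\phi(t)=t^p$, where $1<p<\infty$, $p\ne2$, $s=\min(p,2)$ and $q=\max(p,2)$.*

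*b) $1\le s\le2\le q<\infty$, $s<q$, $\phi(t)=t^2$ and $E=Y_s\oplus_2L_q[0,1]$, where $Y_s$ is $\mathbb R^2$ with the norm $(\|y\|_s^2+\|y\|_2^2)^{1/2}$.*

*Then **R(s,q)** holds. There are $\delta,c>0$ such that, for every sufficiently small $r$, some finitely supported $P$ on $B_1$ satisfies $\delta_2(P)\ge2\delta$ and*

$$\log N(\mathcal U_2(P),r)\ge cr^{-q(q-s)/s}.$$

*Proof.* The space $Y_s$ has convexity of power type $2$ and smoothness of power type $s$. Finite $\ell_2$-sums preserve both power types (see [4]). Hence **R(s,q)** holds in both cases.

Write $E=Y\oplus_pZ$ and $\phi(t)=t^p$. In a) we take $Y=Z=L_p[0,1]$. In b) we take $p=2$, $Y=Y_s$ and $Z=L_q[0,1]$. Note that $1<p\le q$.

*The space Y.* There are a unit vector $y_0$, a functional $f$ with $\|f\|=f(y_0)=1$, and a vector $y_1$ such that

$$\tfrac12(\|h+y_1\|^p+\|h-y_1\|^p)\ge\|y_1\|^p+c|f(h)|^s\quad\text{for all }h\in Y.\tag{13}$$

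In a), take $y_0=1$ and $f(h)=\int h$. For $p<2$ take $y_1=0$. For $p>2$ take $y_1=1$ and use $\|1\pm h\|\ge|1\pm f(h)|$.

In b), take $y_0=(1,0)/\sqrt2$, $f(h)=\sqrt2h_1$ and $y_1=(0,1)$. The mean of $\|h\pm y_1\|_2^2$ is at least $1$. By Jensen's inequality, the mean of $\|h\pm y_1\|_s^2$ is at least $(1+|h_1|^s)^{2/s}\ge1+|h_1|^s$.

*The space Z.* For every $d$ there are unit vectors $z_0,\dots,z_d$ and functionals $z_j^*$ with $\|z_j^*\|=z_j^*(z_j)=1$ such that

$$\Big\|\sum_{j=0}^dt_jz_j\Big\|^q\le\sum_{j=0}^d|t_j|^q,\qquad\sum_{j=1}^d|z_j^*(v)|^q\le C\|v\|^q,\tag{14}$$

with $C$ independent of $d$. Moreover, for each $\sigma\in\{\pm1\}^d$ there is a surjective linear isometry $T_\sigma$ of $Z$ with $T_\sigma z_0=z_0$, and with $T_\sigma z_j=\sigma_jz_j$ and $z_j^*T_\sigma=\sigma_jz_j^*$ for $j\ge1$.

If $Z=L_q$, take normalized indicators of disjoint intervals, and let $T_\sigma$ multiply by signs on them. If $Z=L_p$ with $p<2=q$, take $z_0=1$, let $z_1,\dots,z_d$ be Rademacher functions, put $z_j^*(v)=\int vz_j$, and let $T_\sigma$ flip binary digits. Here the first inequality in (14) follows from $\|\cdot\|_p\le\|\cdot\|_2$. The second is the dual form of Khinchine's inequality in $L_{p/(p-1)}$.

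For $v$ in a fixed bounded set we also have

$$\tfrac12(\|z_0+v\|^p+\|z_0-v\|^p)\ge1+c\|v\|^q.\tag{15}$$

Indeed, put $u:=z_0^*(v)$. By (9), the left side is at least $1+c\|v\|^q-Cu^2$. It is also at least $\frac12(|1+u|^p+|1-u|^p)\ge1+cu^2$. A convex combination of the two bounds gives (15).

*The measure.* Fix $M\ge16$ with $\frac14(M/4-2)^p\ge2^p+3$. Let $\theta\le M^{-p}$ be a small constant to be chosen. For small $\rho\in(0,1)$ put

$$d:=\lfloor\theta^q\rho^{-q(q-s)/s}\rfloor,\qquad\zeta:=\rho d^{-1/q},\qquad\mu:=d\zeta^{q-1}.$$

Then

$$\mu\zeta=d\zeta^q=\rho^q,\qquad\mu=d^{1/q}\rho^{q-1}\le\theta\rho^{q(s-1)/s}.$$

Let $P$ give mass $(1-\mu)/8$ to $(\pm My_0\pm y_1,\pm z_0)$ for each of the eight choices of signs. Let it give mass $\mu/(2d)$ to each point $(0,\pm z_j)$, $1\le j\le d$. The points of the first kind form two groups, each of mass at least $1/4$, within distance $2$ of $(My_0,0)$ and $(-My_0,0)$ respectively.

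For $A_0:=\{(\pm My_0,0)\}$ we have

$$W(A_0,P)=(1-\mu)(\|y_1\|^p+1)+\mu(M^p+1)\le2^p+2.$$

If one of the points of $A_0$ is at distance more than $M/4$ from a set, that set has loss at least $2^p+3$. Hence $\delta_2(P)\ge1$. A $2$-centre exists by Theorem 2.1, and it must have the form

$$A=\{(My_0+h_+,v_+),\ (-My_0+h_-,v_-)\},\qquad\|(h_\pm,v_\pm)\|\le M/4.$$

Each group is nearest to its own point of $A$.

*Upper bound for the loss.* Put $v:=\frac\zeta2\sum_{j=1}^dz_j$. By (14),

$$\|v\pm z_0\|^q\le1+2^{-q}\rho^q,\qquad\|z_j-v\|^q\le1-\zeta/2+2^{-q}\rho^q\quad(j\ge1).$$

Test with the set $\{(My_0,v),(-My_0,-v)\}$, assigning $(0,z_j)$ to its first point and $(0,-z_j)$ to its second. Since $(1+u)^{p/q}\le1+pu/q$,

$$W(A,P)-W(A_0,P)\le\frac pq\Big(2^{-q}\rho^q-\frac{\mu\zeta}2\Big)\le-c_3\rho^q,\qquad c_3:=\frac p{4q}.\tag{16}$$

*Lower bound for the loss.* Put $u_\pm:=|f(h_\pm)|$ and $\beta_{\pm,j}:=|z_j^*(v_\pm)|$. By convexity, the loss of either $(0,z_j)$ or $(0,-z_j)$ at the point $(\pm My_0+h_\pm,v_\pm)$ is at least $M^p+1-Cu_\pm-p\beta_{\pm,j}$. Applying (13)–(15) to the two groups, we obtain

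$$W(A,P)-W(A_0,P)\ge\sum_\pm\big(cu_\pm^s-C\mu u_\pm\big)+\sum_\pm\sum_{j=1}^d\big(c\beta_{\pm,j}^q-p\zeta^{q-1}\beta_{\pm,j}\big),$$

with constants independent of $\theta$ and $\rho$.

If $u_\pm\le\rho^{q/s}$, then $\mu u_\pm\le\theta\rho^q$. Otherwise $\mu u_\pm\le\theta u_\pm^s$. We can therefore fix $\theta$ so that the first sum is at least $-c_3\rho^q/2$. By (16), for one of the two signs, which we now suppress,

$$\sum_{j=1}^d\big(p\zeta^{q-1}\beta_j-c\beta_j^q\big)\ge\frac{c_3}4d\zeta^q.$$

Each summand is at most $C\zeta^q$. Those with $\beta_j\le c_3\zeta/(8p)$ contribute at most $c_3d\zeta^q/8$ in total. Hence $J:=\{j:\beta_j>c_3\zeta/(8p)\}$ has at least $cd$ elements.

*Counting.* By Hoeffding's inequality and a greedy choice, there are at least $e^{|J|/8}$ sign vectors, any two of which differ on at least $|J|/4$ indices of $J$. The isometries $\mathrm{id}\oplus T_\sigma$ preserve $P$, so they carry $A$ to $2$-centres. Let $v_*$ be the vector $v_\pm$ for the chosen sign. For two distinct sign vectors in our family, (14) gives

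$$\|T_\sigma v_*-T_{\sigma'}v_*\|^q\ge c|J|\zeta^q\ge c\rho^q.$$

Centres belonging to opposite groups are at distance at least $M$. We have thus found at least $e^{cd}$ $2$-centres that are $c\rho$-separated. Rescale by $1/(M+2)$, put $2\delta:=(M+2)^{-p}$, and take $\rho$ to be a suitable constant multiple of $r$. ∎

Thus in $L_p[0,1]$, with $\phi(t)=t^p$ and $k=2$, the worst-case entropy exponent is exactly $p(p-2)/2$ for $p>2$ and $2(2-p)/p$ for $1<p<2$. We have not determined the best dependence of the constants on $k$ and $\delta$, nor the rates for unbounded $P$.

## 3. EMPIRICAL K-CENTRES

### 3.1. The Uniform Consistency Problem

Let $X_1,X_2,\dots$ be independent with distribution $P$, and let $P_n$ be the empirical measure of the first $n$ of them. The elements of $\mathcal U_k(P_n)$ are the *empirical k-centres*. Their strong consistency for a fixed $P$ was proved by Pollard [16] in Euclidean space, by Cuesta and Matrán [3] in uniformly convex spaces, and by Lember [11] under **K**. See Jaffe [8] for adaptive variants.

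For $k$-means in Hilbert space, Biau, Devroye and Lugosi [2] bounded the excess loss uniformly over all $P$ on a ball. Proposition 2.2 yields such uniformity, without an explicit rate, in every space with **U** and for every $\phi$ considered here.

### 3.2. A Distribution-Free Consistency Result

THEOREM 3.1. *Assume **U**, and fix $k$ and $\epsilon>0$. There are $c,C>0$ with the following property. If $P(B_1)=1$ and $A_n$ is an empirical $k$-centre, listed as a Borel function of the sample with values in $E^k$, then*

$$\mathbf P\{A_n\notin\mathcal U_k^\epsilon(P)\}\le Ce^{-cn}.$$

*Proof.* We use the classical symmetrization by a second sample. Put $u:=\epsilon/7$ and $p_n:=\exp(-nu^2/(2\phi(3)^2))$. Choose $\alpha\in(0,1/k]$ with $k\alpha\phi(3)\le u$. Choose $r>0$ such that $|\phi(t)-\phi(t')|\le u$ whenever $t,t'\in[0,3]$ and $|t-t'|\le r$.

Form the Voronoi cells of $A_n$, breaking ties by the smallest index. Let $A_n'$ consist of the points whose cells have $P_n$-mass at least $\alpha$. This set is nonempty. Each of its points minimizes the empirical loss on its cell. It therefore lies in $B_2$, since $0$ is strictly closer to every $x\in B_1$ than any point outside $B_2$ is. Consequently

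$$W(A_n',P_n)\le W_k(P_n)+u.$$

Let $P_n'$ be the empirical measure of an independent sample $X_1',\dots,X_n'$, and put $Q:=(P_n+P_n')/2$. Then $A_n'\subset\mathcal M(Q,2,\alpha/2,0)$: in (5), use the indicator of the cell multiplied by $\frac12\,dP_n/dQ$. By Proposition 2.2, this set has an $r$-net $\mathcal Z\subset B_2$ of at most $N_0$ points, where $N_0$ does not depend on $Q$.

Fix both samples, and consider the $2^n$ ways of exchanging some of the pairs $X_i,X_i'$. They leave $Q$ unchanged, so the same $\mathcal Z$ serves for all of them. For each nonempty $A\subset\mathcal Z$ with $|A|\le k$, Hoeffding's inequality shows that $W(A,P_n')-W(A,P_n)>u$ for at most a fraction $p_n$ of the exchanges. Each exchange preserves the joint distribution of the samples. Hence

$$\mathbf P\{W(A_n',P_n')>W(A_n',P_n)+3u\}\le N_0^kp_n.$$

Conditionally on the first sample, Hoeffding's inequality also gives

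$$\mathbf P\{W(A_n',P)>W(A_n',P_n')+u\}\le p_n.$$

Finally, apply it to a fixed $u$-optimal $k$-centre of $P$ contained in $B_2$. This gives $W_k(P_n)\le W_k(P)+2u$ with probability at least $1-p_n$. Outside an event of probability at most $(N_0^k+2)p_n$, we conclude that

$$W(A_n,P)\le W(A_n',P)\le W(A_n',P_n)+4u\le W_k(P_n)+5u\le W_k(P)+\epsilon.\qquad∎$$

Combining this with Theorem 2.1, 2), we obtain the following.

COROLLARY 3.1. *Assume **U**, and fix $k$ and $\delta,r>0$. There are $N_0,c,C>0$ such that every $P$ with $P(B_1)=1$ and $\delta_k(P)\ge2\delta$ admits a nonrandom list of at most $N_0$ sets with the following property. For every $n$ and every $A_n$ as in Theorem 3.1, with probability at least $1-Ce^{-cn}$ the set $A_n$ lies within Hausdorff distance $r$ of a set in the list.*
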